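# A RANDOMIZED LARGE-UPDATE INTERIOR POINT ALGORITHM FOR MONOTONE LCP WITH $O(n^{1/2-\gamma})$ NEWTON SYSTEMS PER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the exponent $1/2$ in the complexity of interior point methods is not optimal when the cost is the number of Newton systems solved. For a monotone linear complementarity problem with a well-centered strictly feasible starting point, we give a randomized large-update algorithm that solves $O(n^{1/2-\gamma}\log\frac{n\mu_0}{\epsilon})$ Newton systems in expectation, where $\gamma=1/50000$. The systems are formed with the matrix $M$ or its transpose, and the algorithm has no other access to $M$. The result covers linear and convex quadratic optimization. Computation between the solves is not counted, and we do not claim that it is efficient.

*Key words and phrases.* Interior point method, large update, linear complementarity problem, Newton system, oracle complexity, matrix martingale.

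## 1. Introduction

We consider the linear complementarity problem (LCP)
$$s=Mx+q,\quad xs=0,\quad x\ge0,\quad s\ge0,\tag{1}$$
where $M\in\mathbf R^{n\times n}$ is monotone, that is, a $P_*(0)$ matrix. Products of vectors are taken componentwise.

Small-update interior point methods (IPMs) reach accuracy $\epsilon$ with $O(\sqrt n\log\frac{n\mu_0}{\epsilon})$ Newton systems ([10], [17]). Research on kernel functions asks how far a better search direction can reduce this number for large updates. Peng et al. ([14]) came within a factor $\log n$ of the small-update bound, and Bai et al. ([2]) gave a general scheme of analysis. Cho and Cho ([4]) came within $\log n\log\log n$ for $P_*(\kappa)$ LCPs with a kernel that is neither self-regular nor eligible. Ai and Zhang ([1]) attained the small-update bound in a wide neighborhood. In the other direction, Todd and Ye ([20]) proved a lower bound of order $n^{1/3}$ for a class of long-step methods.

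Later work has left the exponent $1/2$ in place for general instances. Lee and Sidford ([11]) replaced $n$ by the rank of the constraint matrix, which gains nothing when the rank is proportional to $n$. Smaller exponents are known for flow problems and for M-matrices ([13], [22]). Ma, Végh and Vladu ([12]) improved the dependence on $\kappa$, and their bound is $O(\sqrt n)$ per update at $\kappa=0$. Jiang, Kyng and Zöcklein ([7]) make a large update in matrix multiplication time by forming a whole inverse, which amounts to $n$ right-hand sides.

We ask whether some choice of search directions needs polynomially fewer than $\sqrt n$ Newton systems per update on every monotone LCP. With randomization the answer is yes: an expected $O(n^{1/2-\gamma})$ systems suffice, with $\gamma=1/50000$ (Theorem 4.5). To our knowledge this is the first such bound with an exponent below $1/2$. It shows that no $\sqrt n$ lower bound can be proved for all methods that learn about $M$ through Newton systems.

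The result concerns the number of systems only. We allow arbitrary diagonal scalings and right-hand sides, and systems with $M^T$ as well as $M$. The rule that chooses them comes from the minimax theorem, so we obtain no improvement in running time. We do not treat $\kappa>0$.

The algorithm guesses the next center and then corrects the guess. By minimax, the instance may be assumed to come from a known distribution. The conditional mean of the next center is then a nonnegative martingale, and this alone leads to the bound $\sqrt n$. The gain comes from splitting its increments in two. One part lives on coordinates already known to be large, and a diagonal scaling makes it cheap. The other part is a linear image of sparse vectors, and a Gaussian sketch, computed once and reused, determines how $M$ acts on it.

Several ideas are borrowed.

- The passage to a prior is Yao's principle ([23]). Its use with an entropy potential follows work on bandits ([3], [19]).
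- The $\ell_1$ bound between two centers is classical ([21]), and the fixed-point form of the centering equation is used in [7].
- Conditioning until a covariance stabilizes is the device of [15].
- Reusing randomness through a bound on description length comes from [6].
- Learning a model of the matrix to save queries was used for matrix games in [8].

Section 2 fixes the model and gives the corrector. Section 3 defines the predictor and establishes its properties. Section 4 proves the complexity bound.

We write $e$ for the vector of ones, $e_j$ for a unit vector and $I$ for the identity. For an index set $A$, $I_A$ is the coordinate projection and $V_A:=I_AV$. The spectral, Frobenius and nuclear norms are $\|V\|$, $\|V\|_F$ and $\|V\|_*$, and $\|V\|_{2,1}$ is the sum of the Euclidean norms of the rows. We use three elementary facts:

- $\|V\|_*\le\|V\|_{2,1}$.
- $\|V\|_*\le\sqrt m\|V\|_F$ if $V$ has $m$ columns.
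- Deleting the $m$ longest rows leaves a matrix of Frobenius norm at most $\|V\|_{2,1}/\sqrt m$.

The notation $f\lesssim h$ means $f\le(\log n)^{O(1)}h$. All implied constants are absolute, and $n$ is large unless stated otherwise.

## 2. Preliminaries

Write $z=(x,s)\in\mathbf R^{2n}$, $\beta(z):=x^Ts$ and $\mathcal L:=\{(u,Mu):u\in\mathbf R^n\}$. Monotonicity means $\beta\ge0$ on $\mathcal L$. The indices $j$ and $n+j$ are called partners.

**Definition 1.** A *Newton system* is specified by $x,s>0$ and $c\in\mathbf R^n$. It is
$$-M\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=c,\tag{2}$$
or the same system with $M^T$ in place of $M$. An algorithm is given a strictly feasible point and obtains further information about the problem only from exact solutions of Newton systems. Its cost is the number of systems solved.

**Lemma 2.1.** ([9]) *System (2) has a unique solution. If an affine space $p+\mathcal L$ contains a positive point, then for each $\mu>0$ it contains exactly one positive point with $xs=\mu e$, its $\mu$-center.*

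A *scaling* is a matrix $D=\mathrm{diag}(d^{-1},d)$ with $d>0$. It preserves $\beta$. For $y=(y^x,y^s)$ put $y^\pm:=(y^x\pm y^s)/\sqrt2$, so that $\beta(y)=\frac12(\|y^+\|^2-\|y^-\|^2)$. With $\bar M:=\mathrm{diag}(d)M\,\mathrm{diag}(d)$ we have
$$D\mathcal L=\{y:y^-=C_Dy^+\},\qquad C_D:=2(I+\bar M)^{-1}-I,\qquad\|C_D\|\le1.$$
A product with $C_D$ or $C_D^T$ costs one Newton system. Define the symmetric matrix $Q_D$ by
$$y^TQ_Dy:=\tfrac12\|y\|^2-(y^-)^TC_Dy^+=\tfrac12\|y^--C_Dy^+\|^2+\tfrac12\big(\|y^+\|^2-\|C_Dy^+\|^2\big).\tag{3}$$
Then $0\preceq Q_D\preceq I$, and a product with $Q_D$ costs two Newton systems. For a vector or matrix $V$ with $2n$ rows put
$$|V|_D:=\|Q_D^{1/2}DV\|_*.$$

**Lemma 2.2.** *(i) $|V|_D\le\|DV\|_*$, and $|u|_D^2=\beta(u)$ for $u\in\mathcal L$.*

*(ii) $|V|_{D'}\le3\|D'D^{-1}\|\,|V|_D$ for all scalings $D,D'$.*

*(iii) Let $M,M'$ be monotone, $\|D\|\le n$ and $\|y\|=1$. Suppose $\|(C_I-C'_I)u\|\le\eta$ for $u=y$ and for each $u=e_j$ with $d_j\ne1$. Then $\|(C_D-C'_D)y\|=O(n^{11}\eta)$. The same holds for the transposes.*

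*Proof.* Part (i) follows from (3).

For (ii), given $y$, choose $u\in\mathcal L$ with $(Du)^+=(Dy)^+$. By (3), $\|D(y-u)\|\le\sqrt2|y|_D$ and $\beta(u)\le|y|_D^2$. Hence (i) gives (ii) for vectors. An inequality between two quadratic forms passes to singular values, which gives the matrix case.

For (iii), let $B=(I+M)^{-1}$, $\Lambda=\mathrm{diag}(d^{-2})$ and $u=(\Lambda+M)^{-1}(y/d)$, and use primes for $M'$. Then $C_Dy=2u/d-y$. Also $u=B(y+\zeta)$, where $\zeta=y/d-y+(I-\Lambda)u$ is supported on $\{j:d_j\ne1\}$ and has norm $O(n^5)$. Subtracting the equation for $u'$ gives
$$u-u'=\big(I+(\Lambda+M')^{-1}(I-\Lambda)\big)(B-B')(y+\zeta).$$
Since $\|(\Lambda+M')^{-1}\|\le n^2$, the bound follows. □

**Lemma 2.3.** *Let $p$, $\mu>0$ and $\hat x>0$ be given. With $O(\log n)$ Newton systems one can either reject, or return a point of $p+\mathcal L$ that agrees with the $\mu$-center up to componentwise relative error $n^{-200}$. There is no rejection in either of the following cases.*

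*(i) The center exists and satisfies $\|\log x-\log\hat x\|\le1/6$.*

*(ii) $p=(x,s)>0$, the vector $v=\sqrt{xs/\mu}$ satisfies $\|v-e\|\le1/10$, and $\hat x=x/v$.*

*Proof.* Rescale so that $\mu=1$ and $\hat x=e$. For $b\in\mathbf R^n$, one Newton system gives the point of $p+\mathcal L$ with $(x+s)/2=\sqrt{e+b^2}$. Let $F(b):=(x-s)/2$ at this point. A fixed point of $F$ corresponds to the center, where $b=\sinh\log x$. The map $F$ is $\frac12$-Lipschitz on $\|b\|\le\frac12$.

Iterate $F$ from $0$ for $O(\log n)$ steps. Accept if the last iterate has $\|b\|\le\frac14$ and $\|F(b)-b\|\le n^{-210}$. On acceptance, the contraction principle gives a fixed point within $2n^{-210}$ of $b$.

If some fixed point has norm at most $\frac15$, the iterates converge to it at rate $\frac12$ and we accept. This holds in case (i) because $\sinh\frac16<\frac15$. It holds in case (ii) because $\|F(0)\|\le\frac1{10}$. □

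For positive $z,z'$ with $xs=x's'=e/2$ we use the proximity
$$\Psi(z,z'):=-\beta(z-z')=\sum_{j=1}^n\psi\Big(\sqrt{x_j/x'_j}\Big),\qquad\psi(t)=\tfrac12\big(t-t^{-1}\big)^2.$$

**Lemma 2.4.** *Let $z^0$ be strictly feasible, let $z$ be the $\frac12$-center, and let $z'>0$ satisfy $x's'=e/2$. Given $z^0$ and $z'$, a deterministic corrector returns a feasible point within relative error $n^{-200}$ of $z$ after $O\big((1+\sqrt{\Psi(z,z')})\log n\big)$ Newton systems.*

*Proof.* For $\lambda\in[0,1]$ let $z(\lambda)$ be the $\frac12$-center of $(1-\lambda)z'+\lambda z^0+\mathcal L$. By Lemma 2.1 and the implicit function theorem it is a smooth curve. Write $z(\lambda)=z'+\lambda(z-z')+u(\lambda)$ with $u(\lambda)\in\mathcal L$ and $u(0)=u(1)=0$. For $\xi=\log x(\lambda)$ we have $\beta(\dot z)=-\frac12\|\dot\xi\|^2$. Since $\beta(\dot u)\ge0$ and $\int\dot u=0$,
$$\int_0^1\|\dot\xi\|^2d\lambda\le-2\beta(z-z')=2\Psi(z,z').$$

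To cross an interval, apply Lemma 2.3 at its right end, with $\hat x$ taken from the point computed at its left end. On rejection, bisect the interval and cross the two halves in turn. Start with $[0,1]$.

On a rejected interval of length $2^{-i}$, $\xi$ moves by at least $1/7$, so the integral of $\|\dot\xi\|^2$ over it is at least $2^i/49$. There are therefore at most $\min\{2^i,98\Psi2^{-i}\}$ such intervals. Summing over $i$ gives $O(\sqrt\Psi)$ rejections. □

The predictor and the budget in the following algorithm are specified in Section 4.

**Randomized Large-Update Algorithm**

```
Input:
   an accuracy parameter ε > 0;
   a strictly feasible (x0, s0) and μ0 > 0 with ||sqrt(x0 s0/μ0) − e|| ≤ 1/10.
begin
   μ := μ0; center (x0, s0) by Lemma 2.3(ii) to obtain (x, s);
   while 2nμ ≥ ε do
   begin
      rescale so that μ = 1 and x = s;
      repeat
         obtain a guess z' from the predictor;
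         run the corrector from z' until it finishes or exceeds its budget;
      until the corrector finishes;
      take its output as (x, s) and undo the rescaling;
      μ := μ/2;
   end
end
```

After rescaling, the current point $z^0$ is within $n^{-100}$ of $e$. The inequality $\beta(z-z^0)\ge0$ then gives $\|z\|_1\le2n$ for the $\frac12$-center $z$. So the predictor faces an instance in the following sense.

**Definition 2.** An *instance* is a pair $\omega=(M,z)$ with $M$ monotone, $z>0$, $xs=e/2$, $\|z\|_1\le2n$ and $\mathrm{dist}(z-e,\mathcal L)\le n^{-100}$.

All components of $z$ lie in $[1/(4n),2n]$. We need two more tools.

**Lemma 2.5.** ([16] for (i), [18] for (ii)) *Let $V_0,\dots,V_m$ be a martingale of real matrices, let $1<p\le2$, and put $\|V\|_{(p)}:=(\mathbf E\,\mathrm{tr}(V^TV)^{p/2})^{1/p}$.*

*(i) For fixed signs $\varepsilon_t$, $\|\sum_t\varepsilon_t(V_{t+1}-V_t)\|_{(p)}\le O((p-1)^{-1})\|V_m-V_0\|_{(p)}$.*

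*(ii) $(p-1)\sum_t\|V_{t+1}-V_t\|_{(p)}^2\le\|V_m\|_{(p)}^2$.*

We apply this with $p=1+1/\log n$ to matrices whose dimensions and norms are $n^{O(1)}$. For these, $\mathbf E\|V\|_*=O(\|V\|_{(p)})$ and $\|V\|_{(p)}=O(1+\mathbf E\|V\|_*)$.

**Lemma 2.6.** *Let $A\succeq0$ and $\theta>0$. Every matrix $V$ factors as $V=U\Omega$, where $U$ vanishes on the zero rows of $V$ and*
$$\|\Omega\|_F^2=\|A^{1/2}U\|_F^2+\theta^2\|U\|_F^2\le\|A^{1/2}V\|_*+\theta\|V\|_*,\qquad\|UU^Te_j\|\le\theta^{-1}\|V^Te_j\|.$$

*Proof.* Take $\Omega=(V^T(A+\theta^2I)V)^{1/4}$ and $U=V\Omega^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $U^T(A+\theta^2I)U=\Omega^2$. The trace of $\Omega^2$ is the nuclear norm of $A^{1/2}V$ stacked on $\theta V$. Finally, $UU^T=V(\Omega^\dagger)^2V^T$ and $\|V(\Omega^\dagger)^2\|\le\theta^{-1}$. □

## 3. New predictor

Throughout this section $\omega$ is drawn from a known, finitely supported prior. Lemma 4.4 removes this assumption.

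The predictor works with rounded data. To multiply $y$ by $C_D$ or $C_D^T$, it normalizes $y$ and rounds it to the grid $n^{-200}\mathbf Z^n$. It then solves the system, and retains only the answer rounded to that grid. After scaling back, the error is at most $n^{-100}\|y\|$. We write $\approx$ for equality up to $n^{-50}$.

Let $g$ and $T$ be powers of two with
$$n^{1/2500}\le g<2n^{1/2500},\qquad\sqrt n\,g^{-1/16}\le T<2\sqrt n\,g^{-1/16},$$
and set
$$w=g^{26},\quad\ell=\frac Tw,\quad a=\frac nw,\quad\sigma=g\ell,\quad R=g^8,\quad k=\frac TR,\quad k'=g^{300},\quad H=\frac nT,\quad h=\frac H{g^{61}}.$$

The predictor proceeds in steps, fewer than $n$ in all. Let $\mathcal F_t$ be generated by its random draws and answers before step $t$. Define
$$z_t=(x_t,s_t):=\mathbf E[z\mid\mathcal F_t],\qquad\delta_t:=z_{t+1}-z_t,\qquad W_t:=x_t^Ts_t-\tfrac n2\ge0.$$
If $z'$ is an independent sample from the conditional law of $z$, then
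$$\mathbf E[\Psi(z,z')\mid\mathcal F_t]=2W_t.\tag{4}$$
Our aim is therefore to make $W_t$ small.

Let $\mathrm{kl}(v,u):=v\log(v/u)-v+u$, and let $\mathcal K(t_0,t_2):=\mathbf E\sum_j\mathrm{kl}(z_{t_2,j},z_{t_0,j})$. By the martingale property, $\mathcal K$ is additive over consecutive intervals. Its total is $O(n\log n)$. We also use the inequality
$$\mathrm{kl}(v,u)\ge\frac{(v-u)^2}{2\max\{u,v\}}.\tag{5}$$

**Lemma 3.1.** *Let the columns of $V$ be the increments of $z_t$ over fixed disjoint subintervals of $[t_0,t_2]$, and let $\mathcal K=\mathcal K(t_0,t_2)$.*

*(i) $\mathbf E[\|V^Te_j\|\mid\mathcal F_{t_0}]\lesssim z_{t_0,j}$. In particular, $\mathbf E\|V\|_{2,1}\lesssim n$.*

*(ii) Let $A$ be an $\mathcal F_{t_0}$-measurable set with $z_{t_0,j}\le\tau$ on $A$. Then there is a random $A'\subseteq A$ with $\mathbf E\|V_{A'}\|_{2,1}\lesssim\mathcal K$ and $\mathbf E\|V_{A\setminus A'}\|_F^2\le4\tau\mathcal K$.*

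*Proof.* Condition on $\mathcal F_{t_0}$. Let $z_j^*$ be the maximum of $z_{t,j}$ over $[t_0,t_2]$, and let $\mathcal K_j=\mathbf E\,\mathrm{kl}(z_{t_2,j},z_{t_0,j})$. Then $\mathcal K_j\lesssim z_{t_0,j}$. By (5),
$$\mathbf E\big[\|V^Te_j\|^2/z_j^*\big]\le2\mathcal K_j.\tag{6}$$
Doob's maximal inequality and $z_j^*\le2n$ give $\mathbf Ez_j^*\lesssim z_{t_0,j}$. Cauchy–Schwarz with (6) proves (i).

For (ii), let $A'=\{j\in A:z_j^*\ge2\tau\}$. The Frobenius bound is immediate from (6). For $u\ge2\tau$ we have $\mathrm{kl}(u,z_{t_0,j})\ge u/6$. The maximal inequality for the submartingale $\mathrm{kl}(z_{t,j},z_{t_0,j})$ gives $\mathbf P(z_j^*\ge u)\le6\mathcal K_j/u$. Thus $\mathbf E[z_j^*1_{j\in A'}]\lesssim\mathcal K_j$, and Cauchy–Schwarz with (6) gives the remaining bound. □

**Definition 3.** A *probe* at step $t$ with scaling $D$ consists of two products. For $p_t:=D(z_t-e)$, compute $C_Dp_t^+$, which gives the residual $r_t:=p_t^--C_Dp_t^+$ up to rounding. Then multiply the computed residual by $C_D^T$.

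**Lemma 3.2.** *Let $D$ be $\mathcal F_{t_1}$-measurable with $\|D\|\le\sqrt n$. Suppose each step $t_1\le t<t_2$ includes a probe with scaling $D$. Let $X$ have the columns $\delta_t$, $t_1\le t<t_2$, and let $m=t_2-t_1$. For $0<\theta\le1$,*
$$\sum_{t_1<t<t_2}\mathbf E|z-z_t|_D=O\big(\mathbf E\|DX\|_*+m\big),\tag{7}$$
$$\sum_{t_1<t<t_2}\sqrt{W_t}=O\big(\theta\|DX\|_*+\theta^{-1}(|X|_D+m)\big).\tag{8}$$

*Proof.* Write $C=C_D$. The vector $p=D(z-e)$ satisfies $r_t^Tp^--(C^Tr_t)^Tp^+\approx0$. After step $t$, the coefficients of this linear equation are known up to rounding. So every later conditional mean satisfies it too, and $r_t^Tr_{t'}\approx0$ for $t<t'\le t_2$.

Consider the $t<t_2$ with $\|r_t\|\ge1$. The vectors $\hat r_t=r_t/\|r_t\|$ form a matrix of norm at most $2$, and $\|r_t\|\approx\hat r_t^T(r_t-r_{t+1})$. By (3), the matrix with columns $r_t-r_{t+1}$ has nuclear norm at most $\sqrt2|X|_D$. Hence
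$$\sum_{t_1\le t<t_2}\|r_t\|=O(|X|_D+m).\tag{9}$$

Fix $t_1<t<t_2$. Let $y=\sum_{t_1\le u<t}c_u\delta_u$ with $c_{t-1}=1$ and $\|c\|\le n^2$, and put $\alpha=(Dy)^+$. Then $p_t^+-\alpha$ is a linear combination of $p^+_{t_1},\dots,p^+_{t-1}$. From the earlier answers we can therefore form an $\mathcal F_t$-measurable point $\tilde z$, within $n^{-80}$ of $e+\mathcal L$, such that
$$(D(z_t-\tilde z))^+\approx\alpha,\qquad(D(z_t-\tilde z))^-\approx C\alpha+r_t.$$
We have $\beta(z-\tilde z)\approx|z-\tilde z|_D^2$ and $\mathbf E[\beta(z-\tilde z)\mid\mathcal F_t]=\beta(z_t-\tilde z)-W_t$. Expanding $\beta(z_t-\tilde z)$ and using (3) gives
$$W_t+\mathbf E\big[|z-\tilde z|_D^2\mid\mathcal F_t\big]\le|y|_D^2+\|Dy\|\,\|r_t\|+1.\tag{10}$$
This holds for all admissible $c$ simultaneously.

In any matrix, the distances from each column to the span of the preceding columns sum to at most the nuclear norm. Indeed, they are the diagonal entries of the triangular factor in a QR decomposition.

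Apply this first to $DX$ stacked on the identity of order $m$. The identity block ensures $\|c\|\le n^2$. We obtain $\mathcal F_t$-measurable coefficients, and vectors $y_t$, with $\sum_t\|Dy_t\|\le\|DX\|_*+m$. Since $|z-z_t|_D\le|z-\tilde z|_D+\|D(z_t-\tilde z)\|$, (9) and (10) give (7).

Apply it next to the stack of $Q_D^{1/2}DX$, $\theta DX$ and the identity. We obtain vectors $y_t$ with
$$\sum_t\big(|y_t|_D+\theta\|Dy_t\|\big)\le2\big(|X|_D+\theta\|DX\|_*+m\big).$$
By (10), $\sqrt{W_t}\le|y_t|_D+\theta\|Dy_t\|+\|r_t\|/\theta+1$. Now (9) gives (8). □

We now define the sets and scalings attached to a conditional mean $z_t$. Let $K=\{j:z_{t,j}\ge h\}$, and let $K'$ be the set of partners of elements of $K$. Partition the indices outside $K'$ into
$$Z=\{z_{t,j}\ge H\},\qquad P=\{H/g\le z_{t,j}<H\},\qquad O=\{z_{t,j}<H/g\}.$$
Then $Z\cup P\subseteq K\setminus K'$, $|P|\le2gT$ and $|K|\le2g^{61}T$.

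The scaling $D_0$ equals $g^{-27}$ on $Z$, $g^{27}$ on the partners of $Z$, and $1$ elsewhere. The scaling $D_1$ is obtained from $D_0$ by multiplying by $g^{-1/4}$ on $K\setminus K'$ and by $g^{1/4}$ on $K'\setminus K$. We write $Q:=Q_{D_0}$.

**Definition 4.** The predictor first draws standard Gaussian $2n\times k$ matrices $G_i,G_i'$ for $1\le i\le R$. It computes and stores $C_Iy^+$ and $C_I^Ty^-$ for each of their columns $y$. It then runs $w$ phases, each consisting of preparation steps followed by a window.

A *preparation step* $t$ does the following.

1. It forms the above sets and scalings from $z_t$, and probes with scaling $I$.
2. It computes $C_Ie_j$ and $C_I^Te_j$ for each $j\le n$ such that $j$ or its partner lies in $Z$, unless these are already stored.
3. It draws fresh standard Gaussian $2n\times k'$ matrices $G_i''$ for $1\le i\le R$, and computes $QG_i''$ and $QI_PQG_i''$.

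Let $t_0$ be the last preparation step of the phase. The *window* consists of the steps $t_0+1,\dots,t_0+\ell$. Each of them probes with the scalings $D_0$ and $D_1$ of step $t_0$.

**Lemma 3.3.** *In each phase one can fix a number $O(n^{1/3})$ of preparation steps, depending only on the prior, so that*
$$\mathbf E\|\delta_{t_0}\|_1\lesssim n^{5/6},\qquad\mathbf E\sum_{j\in K'}z_{t_0,j}\lesssim g^{31}n^{11/12}.\tag{11}$$
*The predictor then solves $O(T)$ Newton systems in expectation.*

*Proof.* Fix the earlier phases and consider $\lceil n^{1/3}\rceil$ preparation steps. By (5) and Cauchy–Schwarz, $\sum_t\mathbf E\|\delta_t\|_1^2\lesssim n^2$. By (8) with $\theta=1$ and Lemma 3.1(i), $\sum_t\mathbf E\sqrt{W_t}\lesssim n$, where the first step is omitted.

So some step $t_0$ has both $\mathbf E\|\delta_{t_0}\|_1\lesssim n^{5/6}$ and $\mathbf E\sqrt{W_{t_0}}\lesssim n^{2/3}$. We end the preparation with that step. The sum in (11) is at most $2n$ and at most $(2W_{t_0}+n)/h$. Taking the geometric mean of these two bounds proves (11).

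By the maximal inequality, the expected number of indices that ever enter $Z$ is at most $2n/H=2T$. All other products number $O(Rk+w\ell+wn^{1/3}Rk')=O(T+n^{1/3}g^{334})=O(T)$. □

Fix a phase, and let the sets and scalings be those of its step $t_0$. For $0\le i\le R$, let $\mathcal G_i\subseteq\mathcal F_{t_0+1}$ be generated by

- the sets $K,Z,P$ and the stored answers for $Z$;
- the matrices $G_u,G_u'$ and the matrices $G_u''$ of step $t_0$, for $u\le i$, together with their answers.

The sets depend on all the Gaussian matrices $G_u,G'_u$, but they have a short description. The next lemma uses this to justify reusing those matrices in every phase.

**Lemma 3.4.** *Let $i<R$, and let $J$ be a $\mathcal G_i$-measurable orthogonal projection. Draw $\omega'$ from the conditional law of $\omega$ given $\mathcal G_{i+1}$, using fresh randomness, and let $Q'$ be its matrix for the scaling $D_0$. Let $A$ be one of*
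$$JQJ,\qquad JQ,\qquad JQI_PQJ,\tag{12}$$
*and let $A'$ be the same expression in $Q'$. With probability $1-O(n^{-20})$,*
$$|\mathrm{tr}((A-A')S)|=O(g^{-4})\|S\|_{2,1}\tag{13}$$
*for all $S\succeq0$ with at most $\sigma$ nonzero rows. On this event, every $V$ with at most $\sigma$ nonzero rows satisfies*
$$\|Q^{1/2}JV\|_*=O\big(\|Q'^{1/2}JV\|_*+g^{-2}\|V\|_{2,1}\big),\tag{14}$$
*and the same holds with $Q$ and $Q'$ exchanged.*

*Proof.* Let $G,G',G''$ be the matrices with index $i+1$. Put $\Phi=GG^T/k$, $\Phi'=G'G'^T/k$ and $\Phi''=G''G''^T/k'$. We estimate the three matrices (12) in two ways:
$$\hat A:\quad JQ\Phi J,\quad JQ\Phi,\quad JQ\Phi I_P\Phi'QJ;$$
$$\check A:\quad JQ\Phi''J,\quad JQ\Phi'',\quad JQI_PQ\Phi''J.$$
These involve $Q$ only through $QG$, $QG'$, $QG''$ and $QI_PQG''$. By Lemma 2.2(iii), $\omega$ and $\omega'$ give the same estimates up to $n^{-50}$, unless a Gaussian matrix has norm above $n$. Also, $\omega$ and $\omega'$ have the same joint law with $\mathcal G_{i+1}$. So it suffices to bound the estimation errors for $\omega$.

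We use Gaussian concentration and the standard bounds on the extreme singular values of a Gaussian matrix ([5]). For fixed $Y_1,Y_2$ with $m$ columns, $u\ge 1$ and $m+u\le k$, the latter give
$$\|Y_1^T(\Phi-I)Y_2\|=O\big(\sqrt{(m+u)/k}\big)\|Y_1\|\,\|Y_2\|\tag{15}$$
with probability at least $1-2e^{-u}$. The same holds for $\Phi'$, and for $\Phi''$ with $k'$ in place of $k$.

The matrix $G''$ is independent of $\omega$ and $\mathcal G_i$. Put $\sigma_1=g^{288}$. By (15) and a union bound, with probability $1-O(n^{-20})$,
$$\text{every principal submatrix of }A-\check A\text{ of order }\sigma_1\text{ has norm }O(g^{-4}).\tag{16}$$

For $\hat A$, fix $\omega$, the Gaussian matrices with index at most $i$, a possible value of $(K,Z,P)$, and a set $N$ of size $\sigma$. This fixes $Q$ and $J$, while $G$ and $G'$ remain independent Gaussian matrices. With $Y=QJI_N$, the error for the third matrix on $N\times N$ is
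$$Y^T(\Phi-I)I_P\Phi'Y+Y^TI_P(\Phi'-I)Y.$$
With probability $0.99$ we have $\|I_P\Phi'Y\|=O(\sqrt{gT/k})$. So by (15), with probability at least $3/4$, all three errors on $N\times N$ have norm $O(\sqrt{gT\sigma}/k)\le c_1g^{-4}$ for a constant $c_1$.

Let $f(G,G')$ be the largest Frobenius distance from these three errors to the spectral norm ball of radius $c_1g^{-4}$. It depends only on the projections of $G$ and $G'$ onto a subspace of dimension at most $3\sigma+|P|$.

Put $b=g^{62}T$. With probability $1-O(e^{-b})$ both projections have norm at most $5\sqrt b$. On this convex set, $f$ is Lipschitz with constant $O(b^{3/2}/k^2)$. Extend it to a function with the same Lipschitz constant, whose median is then $0$. Gaussian concentration gives $f=O(b^2/k^2)=O(g^{140})$ with probability $1-O(e^{-b})$.

There are only $\exp(O(g^{61}T\log n))$ choices of $(K,Z,P,N)$. Hence, with probability $1-O(n^{-20})$, for the actual sets and for every $N$,
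$$(A-\hat A)_{N\times N}=E_0+E_1,\qquad\|E_0\|=O(g^{-4}),\qquad\|E_1\|_F=O(g^{140}).\tag{17}$$

It follows that (16) and (17) also hold for $A-A'$. Given $S$, let $S_1$ be its principal submatrix on its $\sigma_1$ longest rows, and let $S_2=S-S_1$. Then
$$\|S_1\|_*,\ \|S_2\|_*\le2\,\mathrm{tr}\,S\le2\|S\|_{2,1},\qquad\|S_2\|_F\le2g^{-144}\|S\|_{2,1}.$$
Applying (16) to $S_1$ and (17) to $S_2$ proves (13).

For (14), factor $V=U\Omega$ by Lemma 2.6 with the matrix $JQ'J$ and $\theta=g^{-2}$. Put $\nu=\|Q'^{1/2}JV\|_*+g^{-2}\|V\|_{2,1}$. Then $\|\Omega\|_F^2\le\nu$ and $\|UU^T\|_{2,1}\le g^2\|V\|_{2,1}$. By (13), $\|Q^{1/2}JU\|_F^2=O(\nu)$. Finally, $\|Q^{1/2}JV\|_*\le\|Q^{1/2}JU\|_F\|\Omega\|_F$. □

## 4. Complexity result

There are $w$ phases, so one of them satisfies
$$\mathcal K(t_0,t_0+\ell+1)\lesssim n/w=a.$$
We fix such a phase. The choice depends only on the prior.

**Lemma 4.1.** *Let $u\in\{1,g\}$, and let $V$ consist of at most $\ell/u$ increments of $z_t$ over fixed disjoint intervals in the window. There is a random set $N\subseteq O$ with $|N|\le\sigma$ such that, for $i=0,1$,*
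$$\mathbf E\|V_N\|_{2,1}\lesssim a,\qquad\mathbf E\|V_{O\setminus N}\|_*\lesssim\frac a{\sqrt{gu}},\qquad\mathbf E\|V_P\|_*\lesssim a,\qquad\mathbf E\|D_i(V_Z+V_{K'})\|_*\lesssim\frac ag.$$
*In particular, $\mathbf E\|D_iV\|_*\lesssim a$.*

*Proof.* Note that $\ell H=a$. Apply Lemma 3.1(ii) to $O$ with $\tau=H/g$, and let $N$ index the $\sigma$ longest rows in the resulting set $A'$. The rows outside $A'$ contribute $\lesssim\sqrt{(\ell/u)(H/g)a}=a/\sqrt{gu}$ to the expected nuclear norm. The rows in $A'\setminus N$ contribute $\lesssim a\sqrt{\ell/(u\sigma)}=a/\sqrt{gu}$.

The same lemma with $\tau=H$ gives the bound for $P$. By Lemma 3.1(i) and (11), the rows in $Z$ contribute $\lesssim ng^{-27}=a/g$, and those in $K'$ contribute $\lesssim g^{59}n^{11/12}\le a/g$. □

By (7) and Lemma 4.1, the sum of $\mathbf E|z-z_t|_{D_0}$ over $t_0+2\le t\le t_0+\ell$ is $\lesssim a$. Some residue class modulo $g$ contributes $\lesssim a/g$ to this sum. Let its members be $t_1,t_1+g,\dots,t_2$, so that $t_2-t_1\ge\ell/2$.

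Let $X$ have the columns $\delta_t$ for $t_1\le t<t_2$. Let $Y$ have as columns the sums of consecutive blocks of $g$ columns of $X$. Each column of $Y$ is a difference of two vectors $z-z_t$ from the chosen class, so
$$\mathbf E|Y|_{D_0}\lesssim a/g.\tag{19}$$

We can pass from $Y$ back to $X$ under any linear map that is known in advance. Precisely, let $\|B\|\le1$, where $B$ is a function of $\mathcal F_{t_1}$ and independent randomness. Then
$$\mathbf E\|BX\|_*\lesssim\sqrt g\,\big(1+\mathbf E\|BY\|_*\big).\tag{20}$$
To see this, let $F_1,\dots,F_g$ be the matrices that sum each block with the signs in one row of a Hadamard matrix of order $g$. Then $\sum_vF_vF_v^T=gI$ and $\|F_v\|=\sqrt g$, so $\|BX\|_*\le g^{-1/2}\sum_v\|BXF_v\|_*$. Each $BXF_v$ is a transform by fixed signs of the martingale that ends at $BY$. Lemma 2.5(i) now gives (20).

We cannot take $B=Q^{1/2}D_0$ in (20), because $Q$ is not known in advance. The next theorem overcomes this.

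**Theorem 4.2.** $\mathbf E|X|_{D_1}\lesssim a\,g^{-1/4}$.

*Proof.* **Step 1: a stable covariance.** Let $N$ be the set of Lemma 4.1 for $Y$, and put $V=Y_P+Y_N$. Since $D_0=1$ on $P\cup O$, (19) and Lemma 4.1 give $\mathbf E\|Q^{1/2}V\|_*\lesssim a/g$ and $\mathbf E\|V\|_*\lesssim a$.

Factor $V=U\Omega$ by Lemma 2.6 with the matrix $Q$ and $\theta=1/g$. Then $U=U_P+U_N$ and
$$\mathbf E\|\Omega\|_F^2\lesssim\frac ag,\qquad\mathbf E\|Q^{1/2}U\|_F^2\lesssim\frac ag,\qquad\mathbf E\|U\|_F^2\lesssim ga.\tag{21}$$
Put $S=U_NU_N^T$. It satisfies $\|Se_j\|\le g\|Y_N^Te_j\|$, and so $\mathbf E\|S\|_{2,1}\lesssim ga$.

The matrices $\Sigma_i=\mathbf E[S\mid\mathcal G_i]$ form a martingale. By Lemma 2.5(ii) there is a fixed $i<R$ with
$$\mathbf E\|\Sigma_{i+1}-\Sigma_i\|_*\lesssim ga/\sqrt R=a/g^3.\tag{22}$$
Write $\Sigma=\Sigma_i$ and $\lambda=a/(g^4T)$. Let $L$ be the spectral projection of $\Sigma$ onto its eigenvalues above $\lambda$, and let $J=I-L$. Both are $\mathcal G_i$-measurable. The range of $L$ is supported on $O$, and
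$$\mathbf E\,\mathrm{rank}\,L\le\lambda^{-1}\mathbf E\,\mathrm{tr}\,S\lesssim g^5T.\tag{23}$$

**Step 2: the small eigenvalues.** Take $\omega'$ and $Q'$ as in Lemma 3.4. For each $A$ in (12), conditional independence and equality of laws give
$$\mathbf E\,\mathrm{tr}(A'S)=\mathbf E\,\mathrm{tr}(A'\Sigma_{i+1})=\mathbf E\,\mathrm{tr}(A\Sigma_{i+1}).$$
Since $\|A\|\le1$, (13) and (22) yield
$$|\mathbf E\,\mathrm{tr}(AS)-\mathbf E\,\mathrm{tr}(A\Sigma)|\lesssim a/g^3.\tag{24}$$
Here and below the exceptional event of Lemma 3.4 contributes $O(1)$, because all the nuclear norms involved are at most $n^5$.

As $J\Sigma J\preceq\lambda I$, we have $\mathrm{tr}(JQI_PQJ\Sigma)\le\lambda|P|\le2a/g^3$. By (24),
$$\mathbf E\|I_PQJU_N\|_F^2\lesssim a/g^3.\tag{25}$$

Let $\alpha=\mathbf E\|Q^{1/2}JU_N\|_F^2=\mathbf E\,\mathrm{tr}(JQJS)$. Since $J$ commutes with $\Sigma$, $\mathrm{tr}(JQJ\Sigma)=\mathrm{tr}(JQ\Sigma)$. Using (24) twice, we see that $\alpha$ differs by $\lesssim a/g^3$ from
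$$\mathbf E\,\mathrm{tr}(JQS)=\mathbf E\langle JU_N,QU\rangle-\mathbf E\langle I_PQJU_N,U_P\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the trace inner product. By (21), the first term is $\lesssim\sqrt{\alpha a/g}$. By (21) and (25), the second is $\lesssim a/g$ in absolute value. Hence $\alpha\lesssim a/g$.

Since $Y_N=U_N\Omega$, Cauchy–Schwarz and (21) give
$$\mathbf E\|Q^{1/2}JY_N\|_*\lesssim a/g.$$
By (14) the same bound holds with $Q'$, and by Lemma 4.1 we may then replace $Y_N$ by $Y_O$.

The matrix $B=Q'^{1/2}JI_O$ is admissible in (20). Therefore $\mathbf E\|Q'^{1/2}JX_O\|_*\lesssim a/\sqrt g$. Apply Lemma 4.1 to $X$, and use (14) on its sparse part to return to $Q$. This gives
$$\mathbf E\|Q^{1/2}JX_O\|_*\lesssim a/\sqrt g.\tag{26}$$

**Step 3: the large eigenvalues.** Let $K^c$ be the complement of $K$. Since $L\Sigma L=L\Sigma$,
$$\mathbf E\|I_{K^c}LU_N\|_F^2=\mathbf E\,\mathrm{tr}(I_{K^c}L\Sigma)\le\mathbf E\sum_{j\notin K}\|Le_j\|\,\|\Sigma e_j\|.$$
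Lemma 3.1(i), applied from time $t_0+1$, gives
$$\|\Sigma e_j\|\lesssim g(p_j+p'_j),\qquad p_j=\mathbf E[z_{t_0,j}\mid\mathcal G_i],\quad p'_j=\mathbf E\big[|\delta_{t_0,j}|\mid\mathcal G_i\big].$$
The set $K$ is $\mathcal G_i$-measurable, so $p_j\le h$ for $j\notin K$. Thus $\sum_{j\notin K}p_j^2\le2nh$. Also $\sum_j\|Le_j\|^2=\mathrm{rank}\,L$. By (11) and (23),
$$\mathbf E\|I_{K^c}LU_N\|_F^2\lesssim g\sqrt{g^5Tnh}+gn^{5/6}=ng^{-27}+gn^{5/6}\lesssim a/g.$$
As in Step 2, (21) and Lemma 4.1 give $\mathbf E\|I_{K^c}LY_O\|_*\lesssim a/g$. Then (20) gives
$$\mathbf E\|I_{K^c}LX_O\|_*\lesssim a/\sqrt g.\tag{27}$$

**Step 4: conclusion.** Write
$$X=JX_O+LX_O+X_P+(X_Z+X_{K'}).$$
The first two terms are supported on $O$, where $D_0=1$. By Lemma 2.2(ii) and (26),
$$\mathbf E|JX_O|_{D_1}\lesssim g^{1/4}\cdot a/\sqrt g=ag^{-1/4}.$$
The scaling $D_1$ equals $g^{-1/4}$ on $P\cup(O\cap K)$ and $1$ on $O\setminus K$. By Lemma 2.2(i),
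$$|LX_O+X_P|_{D_1}\le g^{-1/4}\big(\|X_O\|_*+\|X_P\|_*\big)+\|I_{K^c}LX_O\|_*.$$
Its expectation is $\lesssim ag^{-1/4}$ by Lemma 4.1 and (27). The last term in the decomposition contributes $\lesssim a/g$ by Lemma 4.1. □

Call a guess $z'$ *good* for $\omega=(M,z)$ if $\sqrt{\Psi(z,z')}\le T(\log n)^{c_2}$, where $c_2$ is a sufficiently large absolute constant.

**Lemma 4.3.** *For every finitely supported prior, there is a predictor that always solves $O(T)$ Newton systems and returns a good guess with probability at least $1/2$.*

*Proof.* Apply (8) with $D=D_1$ and $\theta=g^{-1/8}$. By Theorem 4.2 and Lemma 4.1,
$$\sum_{t_1<t<t_2}\mathbf E\sqrt{W_t}\lesssim ag^{-1/8}.$$
So there is a fixed $t$ with
$$\mathbf E\sqrt{W_t}\lesssim\frac a\ell\,g^{-1/8}=\frac nT\,g^{-1/8}\le T.$$

Stop at this $t$ and sample $z'$ from the conditional law of $z$. Round $x'$ to the grid and put $s'=1/(2x')$, which changes $\Psi$ by at most $1$. By (4), $\mathbf E\sqrt{\Psi(z,z')}\lesssim T$. By Markov's inequality the guess is good with probability at least $3/4$.

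By Lemma 3.3, stopping early after a suitable constant multiple of $T$ systems, with the guess $x'=e$, loses probability at most $1/4$. □

**Lemma 4.4.** *There is a randomized predictor, depending only on $n$, that solves $O(T)$ Newton systems and returns a good guess with probability at least $1/2$ on every instance.*

*Proof.* For fixed $n$, the scalings, rounded queries, rounded answers and rounded outputs used above range over finite sets. So there are finitely many deterministic strategies that use them and make the allowed number of queries.

Each instance determines the set of strategies that return a good guess on it. Choose one instance for each such set that occurs. This defines a finite zero-sum game.

For any prior on the chosen instances, fixing the random draws in Lemma 4.3 gives a deterministic strategy that succeeds with probability at least $1/2$. By the minimax theorem, one mixture of strategies succeeds with probability at least $1/2$ on every chosen instance. It therefore does so on every instance. □

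We use this predictor in the algorithm of Section 2. The budget of the corrector is the bound of Lemma 2.4 for a good guess.

**Theorem 4.5.** *Let $M$ be monotone, and let $(x^0,s^0)$ be strictly feasible for (1) with $\|\sqrt{x^0s^0/\mu_0}-e\|\le1/10$. Let $0<\epsilon\le n\mu_0/2$. With probability one, the algorithm returns a feasible $(x,s)$ with $x^Ts<\epsilon$. The expected number of Newton systems, in the sense of Definition 1, is*
$$O\Big(n^{\frac12-\gamma}\log\frac{n\mu_0}{\epsilon}\Big),\qquad\gamma=\frac1{50000}.$$

*Proof.* Whenever the corrector finishes, its output is feasible and within relative error $n^{-200}$ of the new center, whatever the guess was. So every outer iteration presents an instance, and the final point has $x^Ts\le2n\mu<\epsilon$.

By Lemmas 2.4 and 4.4, each trial costs $\lesssim T$ systems and succeeds with probability at least $1/2$. An update thus has expected cost $\lesssim T=O(n^{1/2-1/40000})$, which is $O(n^{1/2-\gamma})$. There are $O(\log\frac{n\mu_0}{\epsilon})$ updates.

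For bounded $n$, the guess $z'=e/\sqrt2$ has $\Psi=O(n)$, and the corrector alone costs $O(1)$ systems per update when run to a fixed small tolerance. □

*Remark 1.* For linear and convex quadratic optimization in inequality form, $M=\begin{pmatrix}F&-A^T\\A&0\end{pmatrix}$ with $F$ symmetric and positive semidefinite. Then $M^T=\Delta M\Delta$ with $\Delta=\mathrm{diag}(I,-I)$. Systems with $M^T$ are ordinary Newton systems up to signs, so Theorem 4.5 needs no transposed solves for these problems.

*Remark 2.* The predictor retains only $O(\log n)$ bits of each component of an answer, so the saving does not come from packing information into real numbers. Since $n$ exact systems determine $M$, the theorem is of interest when $\log\frac{n\mu_0}{\epsilon}$ is at most about $\sqrt n$, which includes every inverse polynomial relative accuracy. We have not tried to optimize $\gamma$. The best exponent, an efficiently computable predictor, and the case $\kappa>0$ remain open.
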